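\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Types of Markov--Dubins Interpolating Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study shortest planar curves of bounded curvature which visit $N+1$ points in a given order and have prescribed end tangents. Kaya showed that each of the $N$ stages of such a curve is a Dubins path, which leaves $15^N$ possible types. For every $N$, and with no lower bound on the spacing of the points, we determine exactly which types occur for generic data. They form an explicit list with $6,30,144,690,\ldots$ members for $N=1,2,3,4,\ldots$, and each member is the type of the unique global minimizer on an open set of data. For arbitrary data we prove a junction rule for consecutive stages. It implies that every minimizer has at most $2N+1$ subarcs and, if subarcs are allowed to vanish, belongs to a family of $2\cdot3^N$ types. Both numbers are best possible for every $N$. For $N=2$ the junction rule is also sufficient for a type to occur, so that the three-point problem has exactly $129$ optimal types.
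\end{abstract}

\noindent{\em Key words}: Markov--Dubins path, Interpolation, Bounded curvature, Sufficient family, Global optimality, Abnormal solutions.

\smallskip
\noindent{\bf AMS subject classifications.} Primary 49K15; Secondary 53A04, 65D05.

\section{Introduction}

Put $e(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=(-\sin\theta,\cos\theta)$. We call a planar curve $z$ {\em admissible} if $\dot z=e(\theta)$ for a real-valued Lipschitz function $\theta$, the {\em heading}, whose derivative $u=\dot\theta$ satisfies $|u|\le1$ almost everywhere. Any other bound on the curvature is reduced to this one by scaling. Given {\em nodes} $p_0,\ldots,p_N\in\dR^2$ with $p_{i-1}\ne p_i$, and angles $\theta_0,\theta_f$, the Markov--Dubins interpolation problem is
\[
\mbox{(P)}\left\{\begin{array}{rl}
\min & t_N\\[1mm]
\mbox{s.t.} & z \mbox{ is admissible},\quad 0=t_0<t_1<\cdots<t_N,\\[1mm]
& z(t_i)=p_i,\quad i=0,\ldots,N,\\[1mm]
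& \dot z(0)=e(\theta_0),\quad \dot z(t_N)=e(\theta_f).
\end{array}\right.
\]
A {\em solution} always means a global minimizer, together with its times $t_i$. Its restriction to $[t_{i-1},t_i]$ is {\em stage}~$i$. Each stage consists of left turns $L$ and right turns $R$ along unit circles, both denoted by $C$, and straight segments $S$. Listing these arcs stage by stage gives the {\em type} of the solution, for example $LSR\,|\,RL\,|\,LRL$. The question of this paper is which types occur.

\subsection{Existing results on the structure of solutions}

For $N=1$, Dubins~\cite{Dubins} proved that a solution is of type $CSC$ or $CCC$, where arcs may vanish; see also \cite{BCL,Bui}. The main theorem of Kaya \cite[Theorem~1]{Kaya} says that the same holds in every stage of a solution of (P). It places no restriction on how stages are combined. Thus it allows $6^N$ types with three arcs per stage, and $15^N$ types in all. Kaya also bounds the number of subarcs by $2N+1$, under the assumption that the curvature does not jump at any node \cite[Proposition~1]{Kaya}.

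More is known in two special cases. If consecutive nodes are at distance at least $4$, only $CSC$ stages are needed, and Goaoc, Kim and Lazard~\cite{GKL} show that the two arcs meeting at a node have the same direction and length. For $N=2$, Chen and Shima~\cite{CS} use the maximum principle to reduce the $36$ candidates to a sufficient family of $18$. Their theorem is the closest predecessor of ours. Further work on three points includes \cite{SS,DP}. Manyam, Rathinam, Casbeer and Garcia \cite[Lemma~3]{MRCG} tabulate the types of one stage against the signs of the switching function at its ends. For general $N$ and general spacing, numerical methods are given in \cite{Kaya,Frego}.

We know of no earlier result which decides, for general $N$, which combinations of stages are globally optimal for some data. Necessary conditions alone cannot decide this. They leave open, for instance, whether a long string of $CCC$ stages, each of length greater than $\pi$, can ever be a shortest interpolant.

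\subsection{Contributions of this paper}

Our main result is Theorem~\ref{thm:main}. A type occurs on a set of data which is not null if and only if it has the following three properties.
\begin{itemize}
\item[(W1)] Every stage is of type $C$, $CC$, $CSC$ or $CCC$.
\item[(W2)] At every interior node, the arcs on the two sides turn in the same direction.
\item[(W3)] Let $m_i$ be the number of arcs in stage $i$, and put $m_0=m_{N+1}=1$. In the sequence $m_0,\ldots,m_{N+1}$, there is a $3$ between any two $1$'s.
\end{itemize}
We write $\cW_N$ for the set of these types. Outside a proper algebraic set of data, all solutions have their type in $\cW_N$. Conversely, each member of $\cW_N$ is the type of the unique solution on an open set of data. The size of $\cW_N$ grows like $((5+\sqrt{21})/2)^N\approx4.79^N$.

For arbitrary data, Theorem~\ref{thm:junction} gives a rule which any two consecutive stages obey. Theorem~\ref{thm:family} deduces Kaya's bound $2N+1$ without his assumption, and a sufficient family of $2\cdot3^N$ types. This is the family of Dubins for $N=1$ and that of Chen and Shima for $N=2$. It is what the continuity of the switching function suggests. However, some solutions have no normal multipliers, so we give a proof which uses none. By the main theorem, the bound is attained and no member of the family can be dropped. Finally, Theorem~\ref{thm:two} shows that the junction rule is exact for $N=2$. We do not determine all types which occur for exceptional data when $N\ge3$.

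Section~\ref{sec:prelim} collects notation and basic formulas. Sections~\ref{sec:junction} and~\ref{sec:generic} prove the necessary conditions for arbitrary and for generic data. Section~\ref{sec:global} proves a sufficient condition for global optimality, and the two converses. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists open problems.

\section{Types and Switching Functions}\label{sec:prelim}

Consider a sequence of admissible curves with bounded lengths, bounded initial points and headings, and $N$ marked times. By the Arzel\`a--Ascoli theorem, it has a subsequence along which the times converge and the headings converge uniformly. (Extend each curve by a ray to get a common domain.) The limit is admissible. Convergence of curves is always meant in this sense. In particular, (P) has a solution.

Each stage of a solution is a shortest admissible path between its two oriented end points. We use Dubins' theorem in the following form \cite{Dubins}, \cite[Theorem~1]{Kaya}. {\em Every such path is of one of the fifteen types}
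\begin{gather*}
L,\ R,\ S,\qquad LR,\ RL,\ LS,\ RS,\ SL,\ SR,\\
LSL,\ LSR,\ RSL,\ RSR,\ LRL,\ RLR,
\end{gather*}
{\em and the middle arc of a $CCC$ path is longer than $\pi$.} Its circular arcs are shorter than $2\pi$, since a full circle could be removed.

A {\em type} is a word $w=w_1|\cdots|w_N$ with each $w_i$ in this list. Each letter stands for an arc of positive length, unless we say otherwise. Subscripts, as in $L_aR_b$, denote lengths. For $\sigma\in\{L,R\}$, the opposite letter is $\bar\sigma$. A {\em subarc} of the whole curve is a maximal piece of constant signed curvature, and may pass through nodes. Reflection of the plane interchanges $L$ and $R$, and so does reversal of time.

Let $z$ be any concatenation of arcs $L,R,S$, divided into stages. A {\em switching function} for $z$ is a continuous function $\psi$ on $[0,t_N]$, of class $C^1$ on each stage, such that on each arc
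\begin{equation}\label{eq:psi}
\ddot\psi+\psi=u,\qquad u\psi=|\psi|.
\end{equation}
Thus $\psi\ge0$ on $L$, $\psi\le0$ on $R$, and $\psi=0$ on $S$. We call $(z,\psi)$ an {\em extremal} and write $\psi_i=\psi(t_i)$. These are the normal extremals of \cite{Kaya}, with $\lambda_0=1$ and $\psi=-\lambda_3$. Differentiation shows that
\begin{equation}\label{eq:mu}
\mu_i=(1-|\psi|)\,e(\theta)-\dot\psi\,n(\theta)
\end{equation}
is constant on stage $i$.

At a switching inside a stage, $\psi$ vanishes. Let $\kappa=|\dot\psi|$ there. On an adjacent circular arc, at distance $s$ from the switching, \eqref{eq:psi} gives
\begin{equation}\label{eq:f}
|\psi|=f_\kappa(s):=1-\cos s+\kappa\sin s.
\end{equation}
Next to a segment, $\kappa=0$. In a $CCC$ stage with middle arc of length $b$ we have $f_\kappa(b)=0$, so that at both switchings
\begin{equation}\label{eq:kappa}
\kappa=-\tan(b/2),\qquad f_\kappa(s)=1-\frac{\cos(s-b/2)}{\cos(b/2)}.
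\end{equation}
For $\pi<b<2\pi$, this $\kappa$ is positive, and $f_\kappa>0$ on $(0,b)$.

The next lemma is classical.

\begin{lemma}[Short Curves]\label{lem:short}
Let an admissible curve of length $\tau>0$ start at the origin with heading $0$ and end at $(X,Y)$.
\begin{itemize}
\item[\rm(a)] If $\tau\le\pi$, then $X\ge\sin\tau$, with equality only for $L_\tau$ and $R_\tau$. If $\tau\le\pi/2$, then $|Y|\le1-\cos\tau$. In particular, a semicircle is the unique shortest curve to $(0,2)$, and to $(0,-2)$.
\item[\rm(b)] If $(X,Y)=(0,0)$, then $\tau\ge2\pi$, with equality only for a unit circle.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by integrating $\cos\theta$ and $\sin\theta$, since $|\theta(t)|\le t$. For $\tau\le2\pi$, the same estimate shows that the displacement in the direction $e(\theta(\tau/2))$ is at least $2\sin(\tau/2)$. It can vanish only if $\tau=2\pi$ and both halves are semicircles. These close up only if they turn in the same direction.
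\end{proof}

The centre $o=z+n(\theta)$ of the left turning circle satisfies
\begin{equation}\label{eq:centre}
\dot o=(1-u)\,e(\theta).
\end{equation}

\begin{lemma}[Length of an $LRL$ Path]\label{lem:LRL}
Let $L_aR_bL_c$, with $a,c\ge0$ and $\pi<b<2\pi$, lead from $p$ with heading $\alpha$ to $q$ with heading $\beta$. Then $a,b,c$ extend locally to smooth functions of $(p,\alpha,q,\beta)$, such that $L_aR_bL_c$ joins these oriented points whenever $a,c\ge0$. They satisfy
\begin{equation}\label{eq:F}
\|q+n(\beta)-p-n(\alpha)\|=4\sin(b/2),\qquad F:=a+b+c=\beta-\alpha+2b.
\end{equation}
With $\kappa=-\tan(b/2)$,
\begin{equation}\label{eq:gradF}
\partial_\alpha F=-f_\kappa(a),\qquad \partial_\beta F=f_\kappa(c).
\end{equation}
Where $a=0$, one has $\partial_\alpha a=-1/2$. Where $a=c=0$, the Hessian of $F$ in $(\alpha,\beta)$ is $\kappa/2$ times the identity.
\end{lemma}

\begin{proof}
Let $\omega$ be the heading at the midpoint of the middle arc. By \eqref{eq:centre}, the end conditions read
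\[
q+n(\beta)-p-n(\alpha)=4\sin(b/2)\,e(\omega),\qquad a=\omega+b/2-\alpha,\qquad c=\beta-\omega+b/2.
\]
The first equation determines $b$ and $\omega$ smoothly, and the others then define $a$ and $c$. This gives \eqref{eq:F}. Differentiating with $p$ and $q$ fixed, we get
\begin{align*}
2\cos(b/2)\,db&=\cos(a-b/2)\,d\alpha-\cos(c-b/2)\,d\beta,\\
4\sin(b/2)\,d\omega&=-\sin(a-b/2)\,d\alpha-\sin(c-b/2)\,d\beta.
\end{align*}
The first line and \eqref{eq:kappa} give \eqref{eq:gradF}. Where $a=0$, we find $\partial_\alpha b=1/2$ and $\partial_\alpha\omega=1/4$, so $\partial_\alpha a=-1/2$. Where $a=c=0$, we find $da=-d\alpha/2$ and $dc=d\beta/2$. Since $f_\kappa(0)=0$ and $f_\kappa'(0)=\kappa$ for all $\kappa$, differentiating \eqref{eq:gradF} gives the Hessian.
\end{proof}

\section{Junctions and the Number of Subarcs}\label{sec:junction}

The results of this section hold for all data. We say that a stage {\em begins firmly with} $\sigma\in\{L,R\}$ if its type begins with $\sigma S$ or equals $\sigma\bar\sigma\sigma$. It {\em ends firmly with} $\sigma$ if its type ends with $S\sigma$ or equals $\sigma\bar\sigma\sigma$.

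The following fact is known; see \cite{Bui} and the proof of \cite[Lemma~3]{MRCG}. We include a proof because we need strict inequality. It is the usual variation of four tangent circles, as in \cite{AKR}.

\begin{lemma}[Outer Arcs]\label{lem:outer}
In a shortest path of type $CCC$, both outer arcs are strictly shorter than the middle arc.
\end{lemma}

\begin{proof}
Otherwise the path contains, up to symmetry, a piece $R_aL_bR_b$ with $a>0$ and $\pi<b<2\pi$. Let this piece have initial heading $a$ and final heading $0$. Consider $RLRL$ paths with the same initial point and end headings, whose headings at the switchings are $m+s$, $b+\delta$ and $m-s$. Such a path has length $a+2b+2\delta-4m$. In complex notation, it has the required end point if
\[
2\cos s\,\exp(\mathrm{i}m)-\exp(\mathrm{i}(b+\delta))=2-\exp(\mathrm{i}b).
\]
As $\sin b\ne0$, the implicit function theorem gives a solution with
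\[
\delta=s^2/\sin b+O(s^4),\qquad 2m=\delta\cos b+O(s^4).
\]
For small $s>0$ all four arcs have positive length, the last being $s-m$. The length has changed by $2(1-\cos b)s^2/\sin b+O(s^4)<0$, a contradiction.
\end{proof}

\begin{lemma}[Turning the Initial Heading]\label{lem:turn}
Let a shortest path of length $\tau$ begin with $L$ or $S$, and suppose that it is not of type $L$. Increase its initial heading by a small $\eps>0$, keeping both end points and the final heading. Then the new oriented points are joined by an admissible curve of length $\tau-k\eps+o(\eps)$, where $k\ge0$. If the path begins firmly with $L$, then $k>0$.
\end{lemma}

\begin{proof}
(i) Suppose that the path begins with $L_aS$, where $0\le a<2\pi$. Rotate the arc $L_a$ by $\eps$ about the initial point. The beginning of the segment then advances by $(1-\cos a)\eps+O(\eps^2)$ in the direction of the segment, and moves by $O(\eps)$ sideways. Replace the segment by the graph, over the new chord, of the cubic polynomial with the required end slopes. This graph has slope and curvature $O(\eps)$. So it is admissible, and exceeds its chord by $O(\eps^2)$. Hence $k=1-\cos a$, as in the derivative formula for $CSC$ paths in \cite{GKL}.

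(ii) For $L_aR_bL_c$, Lemmas~\ref{lem:LRL} and~\ref{lem:outer} give $k=f_\kappa(a)>0$.

(iii) For $L_aR_c$ with $a>\pi$, apply Lemma~\ref{lem:LRL} to the mirror image $L_0R_aL_c$, whose initial heading decreases by $\eps$. Its first arc acquires the positive length $\eps/2+o(\eps)$, and $k=f_\kappa(0)=0$.

(iv) Consider $L_aR_c$ with $a\le\pi$ and initial heading $0$. After the change of heading, the vector from the initial left centre to the final right centre is
\[
V=-2n(a)+2\sin(\eps/2)\,e(\eps/2).
\]
The number $\|V\|^2-4=4\sin^2(\eps/2)+8\sin(\eps/2)\sin(a-\eps/2)$ is positive and $O(\eps)$. Let $l$ be its square root. Then $V=l\,e(a+\delta)-2n(a+\delta)$ for some $\delta=o(1)$, and the path $L_{a+\delta-\eps}S_lR_{c+\delta}$ joins the new oriented points. The component of $V$ along $e(a)$ is
\[
l\cos\delta+2\sin\delta=\eps\cos a+O(\eps^2).
\]
So $\delta=O(\sqrt\eps)$ and $l+2\delta=\eps\cos a+o(\eps)$. The length changes by $l+2\delta-\eps$, and hence $k=1-\cos a$.
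\end{proof}

\begin{theorem}[Junction Rule]\label{thm:junction}
For arbitrary data, any two consecutive stages of a solution of {\rm(P)} obey the following rule.
\begin{itemize}
\item[\rm(J)] If the first ends firmly with $\sigma$, then the second begins with $\sigma$ or is a single circular arc. If the second begins firmly with $\sigma$, then the first ends with $\sigma$ or is a single circular arc.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (J) fails at $p_i$. By symmetry, we may assume that stage $i$ ends firmly with $R$, while stage $i+1$ begins with $L$ or $S$ and is not of type $L$. Increase the heading at $p_i$ by $\eps$. Lemma~\ref{lem:turn} applies to stage $i+1$. It also applies, with $k>0$, to the reversal of stage $i$, which begins firmly with $L$. For small $\eps$ we obtain a shorter feasible curve.
\end{proof}

Call a type {\em full} if each stage has three letters and (W2) holds. Its stages are $\sigma_{i-1}M_i\sigma_i$, where either $M_i=S$, or $\sigma_{i-1}=\sigma_i$ and $M_i=\bar\sigma_i$. There are two choices of $\sigma_0$ and then three for each stage, so there are $2\cdot3^N$ full types.

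\begin{theorem}[Sufficient Family and Number of Subarcs]\label{thm:family}
For arbitrary data, every solution of {\rm(P)} is of one of the $2\cdot3^N$ full types, if arcs of length zero are allowed. In particular, it has at most $2N+1$ subarcs.
\end{theorem}

\begin{proof}
Define $\sigma_0,\ldots,\sigma_N$ as follows. If stage $i$ ends firmly, let $\sigma_i$ be its last letter. If not, and stage $i+1$ begins with a circular arc, let $\sigma_i$ be the letter of that arc. In all other cases let $\sigma_i=L$. By (J), whenever stage $i$ begins with a circular arc and has at least two arcs, its first letter is $\sigma_{i-1}$.

We check that stage $i$ fits into a word $\sigma_{i-1}M_i\sigma_i$. A stage with three arcs is such a word. For the types $S$, $CS$ and $SC$, take $M_i=S$. If the stage is $LR$, then $\sigma_{i-1}=L$, and it fits into both $LSR$ and $LRL$. If it is $L$, then it fits into $RLR$ when $\sigma_{i-1}=\sigma_i=R$, and into $\sigma_{i-1}S\sigma_i$ otherwise. The types $RL$ and $R$ are symmetric. The whole curve therefore has the form $\sigma_0M_1\sigma_1\cdots M_N\sigma_N$, a word with $2N+1$ letters.
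\end{proof}

\section{Interpolating Curves for Generic Data}\label{sec:generic}

We first count the types which satisfy (W1)--(W3).

\begin{proposition}[Number of Generic Types]\label{prop:count}
With $\lambda=(5+\sqrt{21})/2$,
\[
|\cW_N|=\frac{6}{\sqrt{21}}\,\bigl(\lambda^N-\lambda^{-N}\bigr).
\]
\end{proposition}

\begin{proof}
Given its first letter, a stage satisfying (W1) can be chosen in one way with one arc, in one way with two, and in three ways with three. Fix the first letter of the word, and consider words of $j$ stages which satisfy (W1), (W2), and (W3) for the sequence $m_0,\ldots,m_j$. Let $A_j$ and $B_j$ count those for which the last entry different from $2$ is $1$ and $3$, respectively. Then
\[
A_0=1,\quad B_0=0,\qquad A_{j+1}=A_j+B_j,\qquad B_{j+1}=3A_j+4B_j.
\]
Thus $B_1=3$ and $B_{j+1}=5B_j-B_{j-1}$. Since $|\cW_N|=2B_N$, the formula follows.
\end{proof}

After a rigid motion, $p_0=0$ and $\theta_0=0$. The data $(p_1,\ldots,p_N,e(\theta_f))$ then range over an open subset of $\dR^{2N}\times\mathbb{S}^1$, of dimension $2N+1$. For a type $w$, let $X_w$ be the manifold of its arc lengths. A segment is recorded by its length in $(0,\infty)$, and a circular arc of length $s\in(0,2\pi)$ by $(\cos s,\sin s)$. The map $\Phi_w$ which assigns to these lengths the data of the resulting curve is then polynomial.

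\begin{lemma}[Normality at Regular Points]\label{lem:normal}
If the derivative of $\Phi_w$ is surjective at a solution of type $w$, then this solution has a switching function.
\end{lemma}

\begin{proof}
This is the standard needle variation. By the Lagrange multiplier rule, there are $\nu_1,\ldots,\nu_N\in\dR^2$ and $\chi\in\dR$ such that
\begin{equation}\label{eq:lagrange}
dt_N=\sum_{j=1}^N\nu_j\cdot dp_j+\chi\,d\theta_f
\end{equation}
for all variations of the arc lengths. Put $\mu_i=\nu_i+\cdots+\nu_N$. Let $\psi$ be the continuous function with $\psi(t_N)=\chi$ and $\dot\psi=-\mu_i\cdot n(\theta)$ on stage $i$.

At a time $t$ inside an arc of stage $i$, insert a piece of curvature $v\in[-1,1]$ and length $\delta>0$. To first order, the rest of the curve is translated by $\delta\,e(\theta(t))$ and rotated by $v\delta$ about $z(t)$. On this change of the data, the right-hand side of \eqref{eq:lagrange} equals $H(v)\delta$, where
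\[
H(v)=\mu_i\cdot e(\theta(t))+v\psi(t).
\]
For $v=u(t)$ we have merely lengthened an arc, so $H(u(t))=1$. For general $v$, surjectivity allows us to restore the data by changing the original arc lengths by $O(\delta)$. By \eqref{eq:lagrange}, the net change in length is $(1-H(v))\delta+o(\delta)$. Optimality gives $H(v)\le H(u(t))$ for all $v$, that is, $u\psi=|\psi|$. Finally, $\ddot\psi=u\,\mu_i\cdot e(\theta)=u(1-|\psi|)=u-\psi$.
\end{proof}

We use four facts about semialgebraic sets \cite[Sections~2.8, 9.3 and 9.6]{BCR}. A semialgebraic map does not increase dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fibre. The critical values of a smooth semialgebraic map form a semialgebraic set of smaller dimension than the target. A semialgebraic set lies in an algebraic set of the same dimension.

\begin{theorem}[Generic Solutions]\label{thm:generic}
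For every $N$ there is an algebraic set $Z\subset\dR^{2N}\times\mathbb{S}^1$ of dimension at most $2N$ such that, for data outside $Z$, every solution of {\rm(P)} has its type in $\cW_N$.
\end{theorem}

\begin{proof}
For each type $w$, let $E_w\subset X_w\times\dR^{N+1}$ consist of the arc lengths and nodal values $(\psi_0,\ldots,\psi_N)$ of the extremals of type $w$. This set is semialgebraic, because on each circular arc $\psi$ has the form $u+A\cos s+B\sin s$.

Fix the nodal values. To each stage we attach one real parameter $r_i$:
\begin{equation}\label{eq:r}
r_i=\begin{cases}
\text{the length of the segment},&\text{if the stage contains }S,\\
\text{the length of the arc},&\text{for type }C,\\
\text{the value of }\kappa,&\text{for type }CC,\\
\text{the length of the middle arc},&\text{for type }CCC.
\end{cases}
\end{equation}
In a stage with switchings, $r_i$ determines $\kappa$. By \eqref{eq:f}, every remaining arc length solves $f_\kappa(s)=|\psi_{i-1}|$ or $f_\kappa(s)=|\psi_i|$. Each of these equations has at most two roots in $(0,2\pi)$. Hence the fibres of the projection $E_w\to\dR^{N+1}$ have dimension at most $N$. The part of $E_w$ where some $\psi_i$ vanishes therefore has dimension at most $2N$, and so has the corresponding set of data. Choose $Z$ to contain these data and the critical values of $\Phi_w$, for all $15^N$ types $w$.

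Consider a solution of type $w$ with data outside $Z$. By Lemma~\ref{lem:normal}, it has a switching function, and this function vanishes at no node. So every stage begins and ends with a circular arc, whose direction is given by the sign of $\psi$ at the node. This proves (W1) and (W2).

If (W3) fails, there are indices $j<k$ with $m_j=m_k=1$ and $m_i=2$ for $j<i<k$. Let $h$ be the number of indices among $j,k$ that belong to $\{0,N+1\}$. Let $g\ge1$ be the number of stages with index in $[j,k]$. These stages have $2g-2+h$ arcs in total. Their lengths determine, up to a rigid motion, $g+1$ consecutive nodes together with $h$ of the two end headings. Such configurations, taken modulo rigid motions, form a manifold of dimension
\[
2(g+1)+h-3=2g-1+h,
\]
and the projection of the data onto it is a submersion. So the derivative of $\Phi_w$ is not surjective, contrary to the choice of $Z$.
\end{proof}

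\section{Global Optimality and the Classification of Types}\label{sec:global}

To realize a given type, we make all its arcs very short, except for the middle arcs of the $CCC$ stages, which we make slightly longer than $\pi$. A very short stage forces a competitor either to adopt nearly the same heading or to make a loop. This confines all competitors to a neighbourhood of our curve, where a convexity argument applies. The first lemma will be used for the $CCC$ stages.

\begin{lemma}[A Comparison with $LRL$ Paths]\label{lem:compare}
Let an admissible curve of length $\tau$ have end headings $\alpha$ and $\beta$. Suppose that its heading attains its maximum before its minimum, and that $M:=\tau-(\beta-\alpha)<4\pi$. Then
\[
\|o(\tau)-o(0)\|\ge4\sin(M/4).
\]
Equality implies that the curve is $L_aR_{M/2}L_c$ with $a,c\ge0$.
\end{lemma}

\begin{proof}
Let the maximum $\omega+B/2$ and the minimum $\omega-B/2$ be attained at times $t'\le t''$. Put $\rho=1+u$ on $[t',t'']$ and $\rho=1-u$ elsewhere. Then $\rho\ge0$, and $m:=\int_0^\tau\rho\,dt=M-2B$. In particular, $B/2\le M/4<\pi$. By \eqref{eq:centre},
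\begin{align*}
e(\omega)\cdot(o(\tau)-o(0))
&=-2\int_{t'}^{t''}u\cos(\theta-\omega)\,dt+\int_0^\tau\rho\cos(\theta-\omega)\,dt\\
&\ge4\sin(B/2)+m\cos(B/2)\\
&\ge4\sin(B/2+m/4)=4\sin(M/4).
\end{align*}
The last inequality is the concavity of the sine on $[0,\pi]$, and is strict unless $m=0$. If $m=0$, then $u=-1$ on $[t',t'']$ and $u=1$ elsewhere.
\end{proof}

Next we study the limit in which the short arcs vanish. A {\em pattern} declares each of the $N$ stages to be {\em short} or {\em long}, and gives each long stage a direction, $L$ or $R$. Adjacent long stages must have the same direction. A {\em run} is a maximal string of long stages. For $\pi\le b<2\pi$, the {\em skeleton} of the pattern is the curve, starting at the origin with heading $0$, whose long stages are arcs of length $b$ in the given directions and whose short stages have length zero.

A {\em rival} of the skeleton is an admissible curve $y$, with times $0=s_0\le\cdots\le s_N$, which satisfies the following conditions.
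\begin{itemize}
\item It has the same nodes and end tangents as the skeleton, and its length $s_N$ is at most that of the skeleton.
\item For every short stage $i$, either $s_i-s_{i-1}\ge2\pi$, in which case we speak of a {\em loop}, or $s_i=s_{i-1}$ and $y$ has the tangent of the skeleton at this node.
\end{itemize}

\begin{lemma}[Optimality of the Skeleton]\label{lem:skeleton}
For every $N$ there is $b_N\in(\pi,2\pi)$ such that, for every pattern and every $b\in[\pi,b_N)$, the only rival of the skeleton is the skeleton itself, with its own times.
\end{lemma}

\begin{proof}
First let $b=\pi$. The nodes of a run alternate between two points at distance~$2$. By Lemma~\ref{lem:short}(b), any two consecutive stages of $y$ within a run have total length at least $2\pi$. So $y$ has length at least $(k-1)\pi$ on a run of $k$ stages.

Suppose that $y$ enters the run with the tangent of the skeleton. Then the bound improves to $k\pi$. For even $k$, group the stages in pairs. For odd $k$, apply Lemma~\ref{lem:short}(a) to the first stage and group the others in pairs. In the case of equality, an unpaired first stage is the semicircle of the skeleton, and each pair is the unit circle through the two nodes. Continuity of the tangent fixes the direction of each circle. So $y$ agrees with the skeleton on the run.

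A run which $y$ enters with another tangent is immediately preceded by a loop. Each loop costs at least $2\pi$ and saves at most $\pi$ on the run following it. Hence a rival has no loops and has equality on every run. This proves the claim for $b=\pi$.

There are finitely many patterns. If the lemma fails, then for one of them there are rivals other than the skeleton along a sequence $b\downarrow\pi$. A subsequence converges to a rival for $b=\pi$, and thus to the skeleton. Eventually these rivals have no loops, so they enter and leave every run with the tangent of the skeleton. On a run of $k$ left turns, their change of heading is congruent to $kb$ modulo $2\pi$ and tends to $k\pi$. It therefore equals $kb$ eventually. So their length on the run is at least $kb$, with equality only if $u\equiv1$. Right turns are symmetric. It follows that the rivals coincide with the skeleton as curves. The times also agree, since passing from one node of a run to the next along the circle takes time at least $b$. This is a contradiction.
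\end{proof}

A stage of an extremal is {\em $\eps$-short} if its length is at most $\eps$ and $|\psi|,|\dot\psi|\le\eps$ on it. It is {\em $(b,\eps)$-long} if it is of type $CCC$, its outer arcs have length at most $\eps$, and the length of its middle arc is within $\eps$ of $b$.

\begin{proposition}[A Sufficient Condition for Global Optimality]\label{prop:global}
For every $N$ and $b\in(\pi,b_N)$ there is $\eps>0$ with the following property. An extremal with $N$ stages, each of them $\eps$-short or $(b,\eps)$-long, is the unique solution of {\rm(P)} for its own data.
\end{proposition}

\begin{proof}
Suppose not. Then, along a sequence $\eps\to0$, there are such extremals $(z,\psi)$ and feasible curves $y\ne z$ for the same data which are no longer than $z$. Here curves with different node times count as different. Let $y$ have heading $\vartheta$ and node times $s_i$. We may assume that all curves start at the origin with heading $0$.

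{\em Step 1: Localization.} By \eqref{eq:f} and \eqref{eq:kappa}, $\psi$ is nonzero at the ends of a long stage. So adjacent long stages have middle arcs of the same direction. Passing to a subsequence, the curves $z$ have a fixed pattern and converge to its skeleton, and the curves $y$ converge too.

We claim that the limit of $y$ is a rival. A short stage of this limit is closed. By Lemma~\ref{lem:short}(b), it is a loop or has length zero. In the latter case the corresponding stages of $y$ and $z$ both have lengths tending to zero, and they have the same nonzero chord. So their tangents have the same limit, which proves the claim.

By Lemma~\ref{lem:skeleton}, $y$ converges to the skeleton. Put $d_i=\vartheta(s_i)-\theta(t_i)$. Then $d_i\to0$, and eventually $d_0=d_N=0$. Also $\psi_i\to0$ for all $i$. In what follows we are sufficiently far along the sequence.

{\em Step 2: Long stages.} Let stage $i$ be long, and let $\Delta_i$ be its length in $y$ minus its length in $z$. With $\gamma=-\frac18\tan(b/2)>0$, we claim that
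\begin{equation}\label{eq:long}
\Delta_i\ge\psi_id_i-\psi_{i-1}d_{i-1}+\gamma\,(d_{i-1}^2+d_i^2).
\end{equation}
By reflection, we may assume that the stage of $z$ is of type $LRL$. On this stage $\vartheta$ converges to a strictly decreasing function, so it attains its maximum before its minimum. The number $M$ of Lemma~\ref{lem:compare} tends to $2b\in(2\pi,4\pi)$. Let $\tilde b$ be the middle length which Lemma~\ref{lem:LRL} assigns to the end data of this stage of $y$. Lemma~\ref{lem:compare} and \eqref{eq:F} give $\sin(\tilde b/2)\ge\sin(M/4)$, and so $M\ge2\tilde b$.

Thus the stage of $y$ has length at least $F(\vartheta(s_{i-1}),\vartheta(s_i))$, where $F$ is taken with the end points $p_{i-1},p_i$. The stage of $z$ has length $F(\theta(t_{i-1}),\theta(t_i))$. By \eqref{eq:f} and \eqref{eq:gradF}, the gradient of $F$ at the latter point is $(-\psi_{i-1},\psi_i)$. On the segment between the two points, the Hessian tends uniformly to $4\gamma$ times the identity. Taylor's formula gives \eqref{eq:long}. Moreover, if $d_{i-1}=d_i=\Delta_i=0$, then the two stages coincide, by the case of equality in Lemma~\ref{lem:compare}.

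{\em Step 3: Short stages.} Let $j+1,\ldots,k$ be a maximal string of short stages. Let $\Delta$ be its length in $y$ minus its length in $z$. Rotate the axes so that the limiting heading on this string is $0$. Both curves are then graphs over the same interval of the $x$-axis. Regard $v=\sin\vartheta$ and $v_*=\sin\theta$ as functions of $x$. Their derivatives in $x$ are the curvatures, so $|v'|\le1$ and $v_*'=u$.

On stage $i$, let $\zeta_i=(1-|\psi|)\sin\theta-\dot\psi\cos\theta$ be the second component of the constant vector \eqref{eq:mu}. It tends to zero. Define
\[
G_i(v)=\frac{1-\zeta_iv}{\sqrt{1-v^2}},\quad\text{so that}\quad
G_i'(v)=\frac{v-\zeta_i}{(1-v^2)^{3/2}},\quad
G_i''(v)=\frac{1+2v^2-3\zeta_iv}{(1-v^2)^{5/2}}>0.
\]
The integral of $G_i(v)\,dx$ over stage $i$ is the length of the stage minus $\zeta_i$ times its rise. The rise is the same for $y$ and $z$. The function $\Psi=\psi/\cos\theta$ is continuous along the string, and on stage $i$
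\[
\frac{d\Psi}{dx}=\frac{\dot\psi\cos\theta+|\psi|\sin\theta}{\cos^3\theta}=G_i'(v_*).
\]
Convexity and integration by parts now give
\begin{align*}
\Delta&=\sum_i\int\bigl(G_i(v)-G_i(v_*)\bigr)\,dx\ \ge\ \int\frac{d\Psi}{dx}\,(v-v_*)\,dx\\
&=\bigl[\Psi\,(v-v_*)\bigr]+\int\bigl(|\Psi|-\Psi v'\bigr)\,dx\ \ge\ \bigl[\Psi\,(v-v_*)\bigr],
\end{align*}
where the bracket is evaluated between the ends of the string. The first inequality is strict unless $v\equiv v_*$. Expanding the sine in the boundary terms, we obtain
\begin{equation}\label{eq:short}
\Delta\ge\psi_kd_k-\psi_jd_j-|\psi_k|\,d_k^2-|\psi_j|\,d_j^2.
\end{equation}
If $d_j=d_k=\Delta=0$, then the curves coincide on the string.

{\em Step 4: Summation.} Add \eqref{eq:long} and \eqref{eq:short} along the curve. The linear terms cancel, since $d_0=d_N=0$. Let $I$ be the set of indices of the end nodes of long stages. Each end of a string of short stages belongs to $I\cup\{0,N\}$. Therefore
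\[
0\ge s_N-t_N\ge\sum_{i\in I}(\gamma-|\psi_i|)\,d_i^2.
\]
As $\psi_i\to0$, it follows that $d_i=0$ for all $i\in I$. All the differences $\Delta_i$ and $\Delta$ are then nonnegative, so they vanish. The cases of equality give $y=z$, with the same node times. This is a contradiction.
\end{proof}

\begin{theorem}[Classification of Generic Types]\label{thm:main}
For every $N\ge1$ and every type $w$ with $N$ stages, the following are equivalent.
\begin{itemize}
\item[\rm(a)] The type $w$ satisfies {\rm(W1)--(W3)}.
\item[\rm(b)] There is a nonempty open set of data for which {\rm(P)} has a unique solution, and this solution is of type $w$.
\item[\rm(c)] The set of data for which {\rm(P)} has a solution of type $w$ is not a null set.
\end{itemize}
In particular, none of the $2\cdot3^N$ full types can be omitted from Theorem~\ref{thm:family}, and the bound $2N+1$ is attained.
\end{theorem}

\begin{proof}
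Clearly (b) implies (c), and (c) implies (a) by Theorem~\ref{thm:generic}. Every full type satisfies (a) and has exactly $2N+1$ subarcs. So it remains to prove that (a) implies (b).

{\em Construction.} Fix $b\in(\pi,b_N)$ and a small $\delta>0$. Let $Q\subset\dR^{2N+1}$ be the open box of points $(\eta_0,\ldots,\eta_N,r_1,\ldots,r_N)$ with
\[
\delta^2<\eta_i<2\delta^2,\qquad
\begin{cases}|r_i-b|<\delta&\text{if $w_i$ is of type $CCC$},\\ \delta/2<r_i<\delta&\text{otherwise}.\end{cases}
\]
For each point of $Q$ we build an extremal of type $w$ with $|\psi_i|=\eta_i$ and with the stage parameters \eqref{eq:r}.

For a stage of type $CSC$, $CC$ or $CCC$, take $\kappa=0$, $\kappa=r_i$ or $\kappa=-\tan(r_i/2)$, respectively. The function $f_\kappa$ is strictly increasing on $[0,\pi/2]$ and is at least $1-\cos s$ there. So the equations $f_\kappa(s)=\eta_{i-1}$ and $f_\kappa(s)=\eta_i$ have unique roots in $(0,\pi/2)$. These are $O(\delta)$ and depend continuously on the parameters. Use them as the lengths of the first and last arcs, and define $\psi$ by \eqref{eq:f}, with the sign of the curvature and with $\psi=0$ on a segment. The result is of class $C^1$ on the stage.

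For a stage of type $C$, of length $r=r_i$, define $\psi$ by
\[
u\,\psi(t_{i-1}+s)=1-\frac{(1-\eta_{i-1})\sin(r-s)+(1-\eta_i)\sin s}{\sin r}.
\]
The right-hand side is at least $1-(1-\delta^2)/\cos(r/2)>0$, and its derivative is $O(\delta)$.

In all cases \eqref{eq:psi} holds, and by (W2) the function $\psi$ is continuous at the nodes. Each stage is $\eps$-short or $(b,\eps)$-long, with $\eps=O(\delta)$. For small $\delta$, Proposition~\ref{prop:global} shows that each of these curves is the unique solution for its data. So far we have not used (W3).

{\em Openness.} We claim that the continuous map from $Q$ to the data is injective. By uniqueness, the data determine all arc lengths. These determine $r_i$ for the stages which are not of type $CC$. They also determine $\eta_{i-1}$ and $\eta_i$ for every stage $i$ with three arcs. In a $CC$ stage, the value $\eta$ at either end determines
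\[
r_i=\kappa=\frac{\eta-1+\cos s}{\sin s},
\]
where $s$ is the length of the arc at that end. It then also determines the value at the other end. By (W3), every node is linked to an end of a stage with three arcs by a possibly empty string of $CC$ stages. Hence all parameters are determined.

Both $Q$ and the space of data have dimension $2N+1$. By Brouwer's theorem on invariance of domain, the image of $Q$ is open.
\end{proof}

For two stages we can also settle the exceptional data.

\begin{theorem}[All Types of the Three-Point Problem]\label{thm:two}
Let $N=2$. A type $w_1|w_2$ is the type of a solution of {\rm(P)} for some data if and only if it obeys {\rm(J)}. Exactly $129$ of the $225$ types do so.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:junction}. The types which obey (J) fall into three disjoint classes.

(i) {\em Neither stage is firm at $p_1$.} There are $7^2=49$ such types, since the stage types which do not end firmly are $S,L,R,LS,RS,LR,RL$. These are the classical types of shortest paths with free final heading; compare \cite[Theorem~2]{MRCG}. We verify that each of them occurs in that problem.

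By Lemma~\ref{lem:turn} and symmetry, a shortest path with free final heading cannot end firmly, so it is of one of the seven types. Start at the origin with heading $0$. The target $(1,0)$ gives $S$, and $(0,\pm2)$ give $L$ and $R$. The target $(0,5)$ cannot be reached by $S$, $C$ or $CC$. So it gives one of $LS$ and $RS$, and its mirror image gives the other.

Next let $q$ be the end point of $L_sR_b$, where $b$ is slightly greater than $\pi$ and $s>0$ is small. Its squared distance from $(0,-1)$ is $1+4s\sin b+O(s^2)<1$. Paths of the types $S,L,R,RS,RL$ do not enter the open unit disc about $(0,-1)$. The point $q$ is close to $(0,-2)$. So an $LS$ path to $q$ needs an arc longer than $\pi$ and a segment longer than $1$, and is longer than $L_sR_b$. Hence $q$ gives the type $LR$, and its mirror image gives $RL$.

Now take such a shortest path of type $w_1$. Continue it, with matching tangent, by the reversal of another such path, chosen so that the reversal has type $w_2$. The resulting curve is a solution for its data, because neither stage can be shortened even when the heading at $p_1$ is free.

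(ii) {\em At least one stage is firm at $p_1$, and the letters at $p_1$ agree.} There are $2(6^2-2^2)=64$ such types. They are realized by the construction in the proof of Theorem~\ref{thm:main}. If $w_1$ is of type $SC$, use the construction for $CSC$ with $\eta_0=0$ and no first arc. Treat a stage $w_2$ of type $CS$ symmetrically. Proposition~\ref{prop:global} still applies.

(iii) {\em One stage is firm at $p_1$, and the other is a single arc of the opposite direction.} There are $16$ such types. By symmetry, let $w_2$ be the single arc. The construction just used, with $N=1$ and $b$ close to $\pi$, gives a shortest path of type $w_1$ whose length exceeds its chord by less than $2$. Append an arc of type $w_2$ and length $1/2$.

Let $\tau$ be the length of the second stage of a solution for the resulting data. Then $\tau<5/2<\pi-1/2$. Apply Lemma~\ref{lem:short}(a) to the reversal of this stage, for which $X=\sin\frac12$ and $|Y|=1-\cos\frac12$. The bound on $X$ gives $\tau\le1/2$, and the bound on $Y$ then gives $\tau=1/2$. By the case of equality, the stage is the appended arc. The heading at $p_1$ is thus forced, and our curve is a solution.

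The total is $49+64+16=129$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
The type $LRL|LRL|\cdots|LRL$ belongs to $\cW_N$. So arbitrarily long strings of $CCC$ stages are globally optimal on open sets of data. The best curves computed in the four examples of \cite{Kaya} all have their types in $\cW_N$. The feasible curve in \cite[Example~2(d)]{Kaya} ends with $RSR|LR$. This violates (J), so its type is not optimal for any data.
\end{example}

\begin{example}
By Theorem~\ref{thm:two}, there is a solution of type $LSR|L$. It has no switching function, because the first stage would force $\psi_1<0$ and the second $\psi_1\ge0$. Thus a straight segment in one stage does not guarantee normal multipliers for the whole curve; compare \cite[Remark~3]{Kaya}. This is why Section~\ref{sec:junction} avoids the maximum principle.
\end{example}

\begin{example}
Uniqueness cannot be added to Theorem~\ref{thm:generic}. Let $N=2$, drop the normalization of $p_0$ and $\theta_0$, and consider data close to
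\[
p_0=p_2=(0,0),\qquad p_1=(0,2),\qquad\theta_0=\theta_f=0.
\]
Put $o_0=p_0+n(\theta_0)$ and $o_2=p_2+n(\theta_f)$. Require that $o_2-o_0$ is a positive multiple of $e(\omega)$ with $\theta_0<\omega<\theta_f$, and that the unit circle about $p_1$ crosses the open segment $o_0o_2$ twice. These conditions are open. For small $s>0$ they hold when $o_0=(-s,1)$, $o_2=(s,1)$, $\theta_f=-\theta_0=s$ and $p_1=(0,1+\sqrt{1-s^2/4})$.

Take the short $LSL$ path from $p_0$ to $p_2$, and insert into its segment a full left circle centred at either crossing point. This gives two feasible curves of type $LSL|LSL$, both of length
\[
2\pi+\theta_f-\theta_0+\|o_2-o_0\|.
\]
As such data approach the limiting data, all solutions converge to the left unit circle, by Lemma~\ref{lem:short}(b). So, close enough to the limit, their change of heading is $2\pi+\theta_f-\theta_0$. By \eqref{eq:centre}, their length exceeds this by $\int(1-u)\,dt\ge\|o_2-o_0\|$. Both of our curves are therefore solutions, on an open set of data.

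Since the crossings are transversal, $p_1$ is not the midpoint of the inserted circle. So the midpoint property of \cite[Proposition~2]{Kaya} needs an additional hypothesis, such as the spacing assumed in \cite{GKL}.
\end{example}

\section{Conclusion and Open Problems}\label{sec:conclusion}

For every $N$, the generic types of Markov--Dubins interpolating curves are exactly those satisfying (W1)--(W3). The $2\cdot3^N$ full types form a minimal sufficient family for arbitrary data, and the largest possible number of subarcs is $2N+1$. For three points, $129$ types occur. Of these, $30$ are generic and $18$ are full.

Two questions remain open. The first is to list the types which occur for exceptional data when $N\ge3$. Rule (J) is necessary, but we have proved it sufficient only for $N=2$. The second is to make Proposition~\ref{prop:global} quantitative. Its proof uses compactness, and gives no estimate of the size of the set of data on which a given type is optimal.

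\end{document}
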